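\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Hl}{\underline{H}}

\title{Testable implications of principal ignorability\\ in cluster-randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal ignorability identifies assignment effects among compliers and is generally regarded as untestable. We show that it can be refuted when assignment is by cluster and noncompliance is two-sided, using only randomization and monotonicity. Conditional on baseline covariates, we determine exactly which distributions of treatment receipt allow some outcome distribution to refute it. It suffices that the receipts of two cluster members have different correlations in the two arms, or that they are correlated and assignment multiplies the two members' odds of receipt by different factors. Near independence, one of these conditions is also necessary. The data therefore bound the sensitivity parameter from below, and we characterize the sharp bound. For outcomes with a joint density, the known individual-level description of compatible complier distributions is exact at all sensitivity levels if and only if the members' receipts and relevant outcomes are independent. For exchangeable members and $n$ clusters per arm in a covariate stratum, we construct a test that is valid in finite samples and has separation rate $n^{-1/2}\log^{3/2}n$, uniformly over cluster sizes and distributions. This rate is optimal up to the logarithmic factor. Without exchangeability, the number of clusters required can be exponential in the cluster size.
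\end{abstract}

\section{Introduction}

In an experiment with noncompliance, compliers are the people who take treatment exactly when it is offered \citep{FR02}. They are mixed with always-takers in the offer arm and with never-takers in the control arm. Principal ignorability (PI) resolves these mixtures by assuming that, given covariates, compliers have the same outcome distribution, or at least the same mean, as the people with whom they are mixed \citep{DL17,JYD22}. For independent individuals, PI places no restriction on the data. It is therefore described as untestable, and the size of any departure from it is left to the analyst's judgment.

Many experiments, however, assign households, schools or villages. The Oregon Medicaid lottery, for instance, extended its offer to whole households \citep{F12}. To see why the design matters, consider a hypothetical study of couples. Without an offer, both partners enroll in half of the couples and neither enrolls in the rest. With an offer, both enroll in half of the couples and exactly one enrolls in the rest. If the offer never deters enrollment, then everyone who enrolls alone is a complier, and everyone who enrolls with a partner is an always-taker. PI in the offer arm can be checked by comparing two observed groups. We ask how far this phenomenon extends beyond such an extreme case.

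Our starting point is the sensitivity model of \citet{PLY26}, in which the outcome may change the odds of being a complier by at most a factor $\Lambda$. They prove that, for independent individuals, every pair of complier distributions allowed by the model is compatible with the observed law. Their bounds run from the PI value at $\Lambda=1$ to the trimming bounds of \citet{Lee09} as $\Lambda\to\infty$. \citet{CHL26} obtain sharp bounds in a related model for stratum means. In the Oregon analysis of \citet{PLY26}, households supply covariates and are the units of policy assignment and resampling. The joint law of their members' responses plays no part in identification.

Existing falsification results that we know of rely on an exclusion restriction. This restriction is testable \citep{Kit15}, also for vector intermediates under coordinatewise monotonicity \citep{KR24}, and combining it with PI gives further implications \citep{FMM17}. Work on cluster trials with noncompliance has studied spillover effects \citep{KK18,BLD26}. We assume neither an exclusion restriction nor an outcome model.

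We prove three main results, all conditional on baseline covariates and under monotonicity and two-sided noncompliance. Theorem~\ref{thm:test} determines the receipt distributions at which PI has testable implications. For PI to have none, each pair of members must have the same receipt correlation in both arms, and this correlation must vanish unless assignment changes their odds of receipt by the same factor. Untestability is thus confined to a set of receipt distributions of measure zero. Theorem~\ref{thm:rigid} shows, for outcomes with a joint density, that the characterization of \citet{PLY26} carries over to clusters at all sensitivity levels exactly when the members' relevant data are independent. Theorem~\ref{thm:rate} gives, for exchangeable members, a test of all the implications at once and a consistent lower confidence bound for the smallest $\Lambda$ that fits the data. Its separation rate is within a logarithmic factor of $n^{-1/2}$, however large the clusters are.

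Having testable implications does not mean that every violation is detectable. A refutation requires some association between a member's outcome and the other members' receipts. Proposition~\ref{prop:explicit} gives an explicit amount that suffices.

Several tools are borrowed. Support functions and transport duality are standard in partial identification \citep{BMM11,JLS23}, and transport under an order constraint is studied by \citet{NW22}. Controlling an empirical transport problem through a small class of dual functions follows \citet{HSM24}. One step of Theorem~\ref{thm:rigid} adapts an argument about sets of fixed measure from the theory of quasi-random graphs \citep{Jan11}.

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:impl} derives the testable implications, Section~\ref{sec:rigid} treats the individual-level characterization, and Section~\ref{sec:inf} develops the test. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

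\section{Problem setup}\label{sec:setup}
\subsection{Noncompliance in clusters}

A cluster has $m\ge2$ members, baseline covariates $X$ and one assignment $Z\in\{0,1\}$. The covariates include $m$ and the characteristics of every member. Under assignment $z$, the potential receipts are $S(z)\in\{0,1\}^m$ and the potential outcomes are $Y(z)\in\mathbb R^m$. Dependence among members is unrestricted. Throughout, we condition on a value of $X$ and suppress it.

\begin{assumption}[Cluster randomization]\label{A:rand}
The observed vectors are $(S,Y)=(S(Z),Y(Z))$. The assignment $Z$ is independent of $(S(0),Y(0),S(1),Y(1))$ and takes both values with positive probability.
\end{assumption}

The law $P_z$ of $(S(z),Y(z))$ is then identified. Write $P=(P_0,P_1)$, let $\E_z$ denote expectation when $(S,Y)\sim P_z$, and put $q_{zj}=\E_z[S_j]$.

\begin{assumption}[Monotonicity and two-sided noncompliance]\label{A:mono}
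For every member $j$, $S_j(0)\le S_j(1)$ almost surely and $0<q_{0j}<q_{1j}<1$.
\end{assumption}

Both assumptions are maintained in all results. A \emph{full-data law} is a coupling of $P_0$ and $P_1$ under which $S(0)\le S(1)$ coordinatewise. Adjoining an independent $Z$ to any such coupling reproduces the observed law.

\subsection{Principal ignorability and the sensitivity model}

Member $j$ is a complier if $C_j:=S_j(1)-S_j(0)$ equals one. In arm $z$, compliers lie in the group $S_j=z$. Let $p_{zj}=P_z(S_j=z)$, let $F_{zj}$ be the law of $Y_j$ given $S_j=z$ under $P_z$, and let $\gamma_{zj}=(q_{1j}-q_{0j})/p_{zj}\in(0,1)$ be the complier fraction. Each full-data law induces an array $g=(g_{zj})$ of functions
\[
g_{zj}(y)=\Pr\{C_j=1\mid S_j(z)=z,\ Y_j(z)=y\}.
\]
The law of $Y_j(z)$ among compliers has density $g_{zj}/\gamma_{zj}$ with respect to $F_{zj}$. We write $\mathcal C(P)$ for the set of arrays induced by full-data laws.

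\emph{PI} states that $g_{zj}=\gamma_{zj}$ for all $z,j$. For integrable outcomes, the weaker \emph{mean PI} states that $\E[Y_j(z)\mid C_j=1]=\int y\,dF_{zj}(y)$ for all $z,j$. For $\Lambda=(\Lambda_0,\Lambda_1)\in[1,\infty)^2$, the model of \citet{PLY26} is the set $\mathcal G(\Lambda)$ of arrays with
\[
\int g_{zj}\,dF_{zj}=\gamma_{zj},\qquad
\ell(\gamma_{zj},\Lambda_z)\le g_{zj}\le u(\gamma_{zj},\Lambda_z),
\]
where
\[
\ell(\gamma,\Lambda)=\frac{\gamma}{\Lambda-(\Lambda-1)\gamma},\qquad
u(\gamma,\Lambda)=\frac{\Lambda\gamma}{1+(\Lambda-1)\gamma}.
\]
A scalar level $\Lambda$ means $\Lambda_0=\Lambda_1=\Lambda$, so $\mathcal G(1)$ is PI. We call the model \emph{compatible} with $P$ if $\mathcal G(\Lambda)\cap\mathcal C(P)\neq\emptyset$, and \emph{refuted} otherwise. The sharp lower bound on a common sensitivity level is
\[
\Lambda_*=\inf\{\Lambda\ge1:\mathcal G(\Lambda)\cap\mathcal C(P)\ne\emptyset\},\qquad \inf\emptyset=\infty .
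\]
For clusters of size one, Theorem~1 of \citet{PLY26} gives $\mathcal G(\Lambda)\subseteq\mathcal C(P)$ for all $\Lambda$, and hence $\Lambda_*=1$.

\section{Testable implications of principal ignorability}\label{sec:impl}
\subsection{Characterization of compatible sensitivity levels}

We first extend the example of couples to any cluster size.

\begin{example}\label{ex:forced}
Let $k=\lceil m/2\rceil$ and let members be exchangeable. Suppose the number of recipients is $0$ or $m$ with equal probability in arm $0$, and $k$ or $m$ with equal probability in arm $1$. Monotonicity forces the pair of counts to be $(0,k)$ or $(m,m)$. The compliers in arm $1$ are exactly the recipients in clusters with count $k$, so their outcome distribution is point identified.
\end{example}

For the general case, take an array $f=(f_{zj})$ of bounded measurable functions and define
\[
\langle f,g\rangle=\frac1m\sum_{z,j}p_{zj}\int f_{zj}g_{zj}\,dF_{zj},\qquad
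\Hl_\Lambda(f)=\min_{g\in\mathcal G(\Lambda)}\langle f,g\rangle,\qquad
H(f)=\max_{g\in\mathcal C(P)}\langle f,g\rangle .
\]
Thus $\Hl_\Lambda(f)$ is a weighted sum of the lower endpoints of \citet{PLY26} for the transformed outcomes $f_{zj}(Y_j)$. Standard duality gives a complete list of testable implications.

\begin{prop}[Compatible sensitivity levels]\label{prop:dual}
The set $\mathcal C(P)$ is convex and weakly compact in $\prod_{z,j}L^2(F_{zj})$, and
\begin{align*}
H(f)=\inf_\lambda\Big\{&\E_0\max_{t\ge S}\Big[\frac1m\sum_j(t_j-S_j)f_{0j}(Y_j)+\lambda(S,t)\Big]\\
&+\E_1\max_{s\le S}\Big[\frac1m\sum_j(S_j-s_j)f_{1j}(Y_j)-\lambda(s,S)\Big]\Big\},
\end{align*}
where $s,t\in\{0,1\}^m$ and $\lambda$ ranges over real functions. The model $\mathcal G(\Lambda)$ is compatible with $P$ if and only if $\Hl_\Lambda(f)\le H(f)$ for every $f$.
\end{prop}

\subsection{When principal ignorability can be refuted}

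Proposition~\ref{prop:dual} does not say when any of these inequalities can fail. The answer rests on an identity that links the two arms. Define the mean-zero residuals
\[
\varepsilon_{zj}=C_j-\gamma_{zj}\one\{S_j(z)=z\}.
\]
Mean PI is equivalent to $\E[\varepsilon_{zj}Y_j(z)]=0$ for all $z,j$. Let $\rho_{z,ij}$ be the correlation of $S_i$ and $S_j$ under $P_z$, let $\sigma_{zj}=\{q_{zj}(1-q_{zj})\}^{1/2}$, and let
\[
\OR_j=\frac{q_{1j}(1-q_{0j})}{q_{0j}(1-q_{1j})}
\]
be the factor by which assignment multiplies member $j$'s odds of receipt.

\begin{lemma}[Cross-arm identity]\label{lem:id}
For $i\ne j$, every full-data law satisfies
\[
\E[\varepsilon_{1i}S_j(1)]+\E[\varepsilon_{0j}S_i(0)]=\xi_{ij},
\]
where
\begin{align*}
\xi_{ij}&:=(1-\gamma_{1i})\cov_{P_1}(S_i,S_j)-(1-\gamma_{0j})\cov_{P_0}(S_i,S_j)\\
&=\sigma_{0i}\sigma_{1j}\big(\OR_i^{-1/2}\rho_{1,ij}-\OR_j^{-1/2}\rho_{0,ij}\big).
\end{align*}
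\end{lemma}

Each term on the left is the failure of mean PI when a partner's receipt is used as the outcome. Neither term is identified in general, but their sum always is.

\begin{theorem}[Testability of principal ignorability]\label{thm:test}
Fix laws $\mu_0,\mu_1$ of $S(0),S(1)$ consistent with Assumption~\ref{A:mono}.
\begin{enumerate}
\item[(i)] The following are equivalent.
\begin{enumerate}
\item[(a)] PI is compatible with every $P$ having these receipt laws.
\item[(b)] Every $P$ with these receipt laws and bounded outcomes has a full-data law satisfying mean PI.
\item[(c)] Some coupling of $\mu_0,\mu_1$ has $S(0)\le S(1)$ and $\E[\varepsilon_{zj}\mid S(z)]=0$ for all $z,j$.
\end{enumerate}
\item[(ii)] These conditions imply that, for every $i\neq j$,
\begin{equation}\label{eq:pair}
\rho_{0,ij}=\rho_{1,ij},\qquad\text{and this common value is zero unless }\OR_i=\OR_j .
\end{equation}
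\item[(iii)] Suppose that (c) holds at $(\mu_0^\circ,\mu_1^\circ)$ with a coupling that charges every pair $s\le t$. This is the case whenever receipts are independent across members in both arms. Then, in a neighborhood of $(\mu_0^\circ,\mu_1^\circ)$, condition \eqref{eq:pair} for all $i\ne j$ is equivalent to (a)--(c).
\item[(iv)] If (c) fails, there are $\delta>0$ and functions $h_{zj}:\{0,1\}^m\to[0,1]$ such that no full-data law satisfies mean PI whenever $P$ has these receipt laws and $\sum_{z,j}\E_z|Y_j-h_{zj}(S)|<\delta$.
\end{enumerate}
\end{theorem}

Condition (c) is a finite linear feasibility problem that involves receipts only. Part (ii) confines untestability to a null set of receipt laws. Part (iii) shows that no equality restriction involving three or more members has been missed. Part (iv) shows that refutation is stable under perturbation of the outcomes, for example by small Gaussian noise.

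For beta-binomial receipts the criterion is global. Draw a cluster's probabilities of always-taking, complying and never-taking from a Dirichlet law with parameter $\theta(q_0,q_1-q_0,1-q_1)$, and then draw its members' strata independently. Each arm is beta-binomial with intracluster correlation $1/(1+\theta)$. The ratio of two Dirichlet coordinates is independent of the third, so (c) holds. Hence, for exchangeable beta-binomial receipts, PI has testable implications if and only if the two intracluster correlations differ.

\subsection{An explicit lower bound on the sensitivity parameter}

Fix $i\neq j$. In this subsection, write $(p_1,\gamma_1)=(p_{1i},\gamma_{1i})$ and $(p_0,\gamma_0)=(p_{0j},\gamma_{0j})$. The smallest errors in predicting the partner's receipt from one's own outcome are
\[
\eta_1=\inf_hP_1\{S_j\ne h(Y_i)\mid S_i=1\},\qquad
\eta_0=\inf_hP_0\{S_i\ne h(Y_j)\mid S_j=0\},
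\]
where $h:\mathbb R\to\{0,1\}$ is measurable.

\begin{prop}[Observable lower bound]\label{prop:explicit}
If $\mathcal G(\Lambda)$ is compatible with $P$, then
\[
|\xi_{ij}|\le\sum_{z=0}^1p_z\Big\{\max(\gamma_z,1-\gamma_z)\,\eta_z+\gamma_z(1-\gamma_z)\frac{\Lambda_z-1}{\Lambda_z+1}\Big\}.
\]
\end{prop}

As an illustration, take couples with receipt rates $1/3$ and $2/3$ and receipt correlations $0.9$ and $0$ in arms $0$ and $1$, respectively. Then $|\xi_{12}|=1/10$ and $\eta_0\le1/30$, so a common level must satisfy $(\Lambda-1)/(\Lambda+1)\ge4/15-\eta_1$. Ignoring the outcome gives a prediction error of $1/3$ in arm $1$. PI is refuted once the outcome lowers this error below $4/15$, and an error of $1/5$ forces $\Lambda_*\ge8/7$. If the control correlation is one, any improvement on $1/3$ refutes PI.

Some such association is necessary. Suppose that $Y_j$ is independent of $S$ given $S_j=z$ under $P_z$, for all $z,j$. Take any monotone coupling of the receipts, and draw each $Y(z)$ given $S(z)$ independently of everything else. The resulting full-data law satisfies PI.

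\section{Exactness of the individual-level characterization}\label{sec:rigid}

Even when PI is compatible with the data, other arrays in $\mathcal G(\Lambda)$ may not be. Members with identical covariates should share the same complier distribution, so we allow a partition of the members into \emph{types}, with both $P_z$ invariant under permutations within types. The partition into singletons is always allowed. An array is \emph{symmetric} if $g_{zi}=g_{zj}$ whenever $i$ and $j$ have the same type.

\begin{theorem}[Exactness requires independence]\label{thm:rigid}
Suppose that $Y$ has a Lebesgue density on $\mathbb R^m$ under each $P_z$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every finite $\Lambda$, every symmetric array in $\mathcal G(\Lambda)$ belongs to $\mathcal C(P)$.
\item[(b)] For $z=0,1$, the pairs $(S_j,\ Y_j\one\{S_j=z\})$, $j=1,\dots,m$, are independent under $P_z$.
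\end{enumerate}
The implication from (b) to (a) does not need the density.
\end{theorem}

Thus dependence of any order, however weak, excludes some complier distributions that the individual-level analysis admits at a large enough finite $\Lambda$. The density assumption cannot simply be dropped. A cluster of identical copies of one individual satisfies (a), with a single type, and violates (b).

\section{Testing and inference on the sensitivity parameter}\label{sec:inf}
\subsection{Distance from the model and its estimator}

Now suppose that the members are exchangeable under both $P_z$, and drop the index $j$ from $p_z,\gamma_z,F_z$ and from symmetric arrays. Define
\[
\Delta(\Lambda)=\min_{g\in\mathcal C(P),\ g'\in\mathcal G(\Lambda)}\ \sum_{z=0}^1p_z\sup_y\Big|\int_{(-\infty,y]}(g_z'-g_z)\,dF_z\Big|,
\]
where both arrays are symmetric. Both sets are convex and invariant under relabeling, so $\Delta(\Lambda)=0$ exactly when the model is compatible. In particular, $\Delta(1)$ is the smallest violation of PI that can explain the data. It sums the Kolmogorov distances between the complier laws and $F_0,F_1$, and multiplies by the complier proportion.

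We observe $n\ge2$ independent clusters from each arm, with sample means $\E_{n,z}$. Each observation has $2m$ coordinates, and $m$ may be much larger than $n$. The test works because the dual functions in Proposition~\ref{prop:dual} can be taken from a small class.

Let $\mathcal F$ be the right-continuous functions from $\mathbb R$ to $[0,1]$ with total variation at most one. For $f=(f_0,f_1)\in\mathcal F^2$ and a cluster in arm $z$, let $K=\sum_jS_j$. Let $T_z(d)$ be $1/m$ times the sum of the $d$ largest values of $f_z(Y_j)$ among members with $S_j=z$. All such values are summed if there are fewer than $d$, and $T_z(d)=0$ for $d\le0$. Let $\mathcal L$ be the functions $\lambda:\{0,\dots,m\}^2\to[-1,5]$ that are nonincreasing in the first argument and satisfy $|\lambda(a,b)-\lambda(a,b')|\le|b-b'|/m$. Put
\[
\phi_0^{f,\lambda}=\max_{K\le b\le m}\{T_0(b-K)+\lambda(K,b)\},\qquad
\phi_1^{f,\lambda}=\max_{0\le a\le K}\{T_1(K-a)-\lambda(a,K)\}.
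\]

\begin{lemma}[Dual functions bounded uniformly in cluster size]\label{lem:price}
For exchangeable members and every $f\in\mathcal F^2$,
\[
H(f)=\min_{\lambda\in\mathcal L}\big\{\E_0[\phi_0^{f,\lambda}]+\E_1[\phi_1^{f,\lambda}]\big\}.
\]
\end{lemma}

The lemma needs no slack in the monotonicity constraint, so it covers boundary cases such as Example~\ref{ex:forced}.

Let $\hat p_z$ and $\hat F_z$ be the empirical versions of $p_z$ and $F_z$, pooled over members. Let $\widehat\Hl_\Lambda$ be $\Hl_\Lambda$ computed from these and from $\hat\gamma_z=(\hat p_0+\hat p_1-1)_+/\hat p_z$, omitting an arm if $\hat p_z=0$. Define
\[
\hat\Delta(\Lambda)=\sup_{f\in\mathcal F^2,\ \lambda\in\mathcal L}\Big\{\widehat\Hl_\Lambda(f)-\E_{n,0}[\phi_0^{f,\lambda}]-\E_{n,1}[\phi_1^{f,\lambda}]\Big\}.
\]
The objective is concave and piecewise linear, and it uses $f$ only at the observed outcomes. Computing $\hat\Delta(\Lambda)$ is therefore a finite linear program.

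\subsection{Validity and separation rates}

\begin{theorem}[Testing uniformly in cluster size]\label{thm:rate}
There is a universal constant $c$ for which the following holds. For $\alpha\in(0,1)$, let
\[
r_n=c\,n^{-1/2}\big\{\log^{3/2}(m\wedge n)+\log^{1/2}(1/\alpha)\big\}.
\]
\begin{enumerate}
\item[(i)] For all $m,n\ge2$ and every exchangeable $P$, with probability at least $1-\alpha$,
\[
\sup_{\Lambda\in[1,\infty)^2}|\hat\Delta(\Lambda)-\Delta(\Lambda)|\le r_n .
\]
Rejecting $\mathcal G(\Lambda)$ when $\hat\Delta(\Lambda)>r_n$ therefore has level $\alpha$, and has power at least $1-\alpha$ whenever $\Delta(\Lambda)>2r_n$.
\item[(ii)] For exchangeable $P$, the bound $\hat\Lambda=\inf\{\Lambda\ge1:\hat\Delta(\Lambda)\le r_n\}$ satisfies $\Pr(\hat\Lambda\le\Lambda_*)\ge1-\alpha$. With $P$ fixed and $\alpha=1/n$, it converges in probability to $\Lambda_*\in[1,\infty]$.
\item[(iii)] Let $m\ge2$ and $0<\delta\le1/12$. Every test of PI with level $\alpha$ over exchangeable laws has power at most $\alpha+6\delta\sqrt n$ at some exchangeable law with $\Delta(1)\ge\delta$.
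\item[(iv)] Drop exchangeability, and let $m\to\infty$ with $n\le1.01^m$. Every level-$\alpha$ test of PI has power at most $\alpha+o(1)$ at some $P$ with a unique full-data law, under which $Y_j(0)=Y_j(1)=C_j$ for all $j$ and each member belongs to each of the three strata with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) need no smoothness, moment or quantitative overlap condition. Together with (iii), they show that the optimal separation rate is $n^{-1/2}$ for each fixed $m$, and that letting $m$ grow costs at most a factor $\log^{3/2}n$. The alternatives in (iv) have $\Lambda_*=\infty$.

\section{Discussion}\label{sec:disc}

Under cluster assignment, the sensitivity parameter is partly determined by the data. For $\Lambda<\Lambda_*$, individual-level formulas still return effect bounds and a maximin policy, although no full-data law satisfies the assumed model. A lower confidence bound for $\Lambda_*$ identifies levels that can be discarded. A rejection concerns PI together with the maintained assumptions, and a failure to reject does not establish PI.

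Two-sided noncompliance is essential. If $S(0)=0$, the independent coupling of the arms always satisfies PI. Our inference results apply within one covariate stratum and extend to finitely many strata by a union bound; we do not treat estimation with continuous covariates. We have not computed the constant in $r_n$, so a practical calibration remains to be developed. We do not know whether the logarithmic factor can be removed. Finally, we have not reanalyzed the Oregon data, in which most households contribute a single respondent.

\appendix
\section{Proofs of main results}

We use the following case of the minimax theorem of \citet{Fan53}. For a function that is affine in each of two arguments ranging over convex sets, supremum and infimum commute if one set is compact and the function is continuous in that argument. The letter $c$ denotes universal constants that may change between occurrences.

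\subsection{Proof of Proposition~\ref{prop:dual}}

Consider pairs of probability kernels $(\mathsf k_0,\mathsf k_1)$. Given an observation $(S,Y)$, the kernel $\mathsf k_0$ draws $t\ge S$ and the kernel $\mathsf k_1$ draws $s\le S$. Viewed as finite collections of functions in $L^2(P_0)$ and $L^2(P_1)$, these pairs form a bounded, closed, convex set, which is therefore weakly compact. Call a pair \emph{matched} if the law of $(S,t)$ in arm $0$ equals the law of $(s,S)$ in arm $1$.

A full-data law gives a matched pair by conditioning. Conversely, given a matched pair, draw $(S(0),S(1))$ from the common law. Then draw $Y(0)$ and $Y(1)$ independently from their conditional laws given $(S(0),S(1))$ in the respective arms. This is a full-data law with the given kernels.

Matching consists of finitely many continuous linear constraints. The function $g_{zj}$ is the conditional expectation, given $S_j=z$ and $Y_j$, of the probability that $\mathsf k_z$ changes coordinate $j$. It is a bounded linear function of the kernel, so $\mathcal C(P)$ is convex and weakly compact. Introduce multipliers $\lambda(s,t)$ for the matching constraints and apply the minimax theorem. Maximizing over the unconstrained kernels, observation by observation, gives the formula for $H$.

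The set $\mathcal G(\Lambda)$ is also convex and weakly compact. If the two sets intersect, then $\Hl_\Lambda\le H$. Otherwise, strict separation gives a square-integrable $f$ with $\Hl_\Lambda(f)>H(f)$. All arrays $g$ take values in $[0,1]$, so the strict inequality survives truncation of $f$ at a high enough level. \qed

\subsection{Proof of Lemma~\ref{lem:id}}

The definition of the residuals gives
\[
S_i(0)=(1-\gamma_{1i})S_i(1)-\varepsilon_{1i},\qquad
S_j(1)=\gamma_{0j}+(1-\gamma_{0j})S_j(0)+\varepsilon_{0j}.
\]
Substituting each in turn into $\cov\{S_i(0),S_j(1)\}$ yields
\[
(1-\gamma_{1i})\cov_{P_1}(S_i,S_j)-\E[\varepsilon_{1i}S_j(1)]
=(1-\gamma_{0j})\cov_{P_0}(S_i,S_j)+\E[\varepsilon_{0j}S_i(0)].
\]
The second form of $\xi_{ij}$ follows from $(1-\gamma_{1i})\sigma_{1i}=\OR_i^{-1/2}\sigma_{0i}$ and $(1-\gamma_{0j})\sigma_{0j}=\OR_j^{-1/2}\sigma_{1j}$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

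\paragraph{Parts (i) and (iv).}
Assume (c). Draw the receipts from that coupling, and draw each $Y(z)$ from its law given $S(z)$, independently of everything else. Then $\E[\varepsilon_{zj}\mid S(z),Y(z)]=0$, which gives (a). Clearly (a) implies (b).

Suppose (c) fails. As the monotone coupling varies, the vector $(\E[\varepsilon_{zj}\one\{S(z)=s\}])_{z,j,s}$ ranges over a compact convex set that misses the origin. By separation, there are $h_{zj}$ and $\delta>0$ such that every monotone coupling satisfies
\[
\sum_{z,j}\E[\varepsilon_{zj}h_{zj}(S(z))]\ge\delta .
\]
The residuals have mean zero, so a shift and a common rescaling put the $h_{zj}$ in $[0,1]$, with a new $\delta>0$. Since $|\varepsilon_{zj}|\le1$, outcomes as in (iv) give $\sum_{z,j}\E[\varepsilon_{zj}Y_j(z)]>0$ under every full-data law. This proves (iv), and the choice $Y_j(z)=h_{zj}(S(z))$ shows that (b) fails. If the receipt laws are invariant under a group of relabelings, averaging $h$ over that group preserves the inequality. The refuting outcome law can then be chosen invariant as well.

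\paragraph{Part (ii).}
Under (c), Lemma~\ref{lem:id} gives $\xi_{ij}=\xi_{ji}=0$. With $\kappa_j=\OR_j^{-1/2}$, these equations read
\[
\kappa_i\rho_{1,ij}=\kappa_j\rho_{0,ij},\qquad \kappa_j\rho_{1,ij}=\kappa_i\rho_{0,ij}.
\]
Their sum gives $\rho_{1,ij}=\rho_{0,ij}$, and then $(\kappa_i-\kappa_j)\rho_{0,ij}=0$. This is \eqref{eq:pair}. Conversely, \eqref{eq:pair} implies $\xi_{ij}=\xi_{ji}=0$.

\paragraph{Part (iii).}
For a real array $x(s,t)$ indexed by $s\le t$, let $Ax=(\nu_0,\nu_1,(b_{zj}))$, where $\nu_0,\nu_1$ are its two marginals and
\[
b_{0j}(s)=\sum_t(t_j-s_j)x(s,t)\quad(s_j=0),\qquad
b_{1j}(t)=\sum_s(t_j-s_j)x(s,t)\quad(t_j=1).
\]
Condition (c) asks for $x\ge0$ with $Ax=e(\mu):=(\mu_0,\mu_1,(\gamma_{zj}\mu_z))$. We first determine the range of $A$. A linear functional that vanishes on this range corresponds to functions $w_0,w_1,f_{zj}$ such that
\begin{equation}\label{eq:ann}
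\sum_{j:\,t_j>s_j}\{f_{0j}(s)+f_{1j}(t)\}=w_1(t)-w_0(s)\qquad\text{for all }s\le t .
\end{equation}
Coordinate $j$ of the argument of $f_{zj}$ is fixed, so we regard $f_{zj}$ as a function of the other coordinates. Let $\partial_j$ take the difference between the values at $s_j=1$ and $s_j=0$.

Taking $s=t$ gives $w_0=w_1=:w$. Letting $s$ and $t$ differ in one, two and three coordinates gives, in turn,
\begin{align}
f_{0i}+f_{1i}&=\partial_iw,\label{eq:d1}\\
\partial_jf_{1i}+\partial_if_{1j}&=\partial_i\partial_jw,\label{eq:d2}\\
\partial_j\partial_kf_{1i}+\partial_i\partial_kf_{1j}+\partial_i\partial_jf_{1k}&=\partial_i\partial_j\partial_kw,\label{eq:d3}
\end{align}
for distinct $i,j,k$. Each equation follows by expanding \eqref{eq:ann} in differences at $s$ and cancelling the preceding ones.

Apply $\partial_k$ to \eqref{eq:d2} and permute the indices. Any two of the three terms on the left of \eqref{eq:d3} then sum to its right side. Hence all three terms vanish, and so does $\partial_i\partial_j\partial_kw$. Thus $f_{1i}$ is affine and $w$ is quadratic. By \eqref{eq:d1} and \eqref{eq:d2}, there are constants $\beta_{zj},\theta_{ij}$ with
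\begin{gather*}
f_{1i}(t)=\beta_{1i}+\sum_{j\ne i}\theta_{ij}t_j,\qquad
f_{0j}(s)=\beta_{0j}+\sum_{i\ne j}\theta_{ij}s_i,\\
w(s)=w(0)+\sum_j(\beta_{0j}+\beta_{1j})s_j+\sum_{i\ne j}\theta_{ij}s_is_j .
\end{gather*}
Consequently a vector lies in the range of $A$ provided that $\nu_0$ and $\nu_1$ have equal mass and, for all $z$ and $i\neq j$,
\[
\sum_sb_{zj}(s)=\int s_j\,d(\nu_1-\nu_0),\qquad
\sum_tt_jb_{1i}(t)+\sum_ss_ib_{0j}(s)=\int s_is_j\,d(\nu_1-\nu_0).
\]
The vector $e(\mu)$ always satisfies the mass condition and the first family of equations. In the second family, the right side minus the left side is
\[
(1-\gamma_{1i})\E_1[S_iS_j]-(1-\gamma_{0j})\E_0[S_iS_j]-\gamma_{0j}q_{0i}=\xi_{ij}.
\]
So \eqref{eq:pair} puts $e(\mu)$ in the range of $A$.

Let $x^\circ$ be the strictly positive coupling at $\mu^\circ$, and let $A^+$ be the pseudoinverse of $A$. Then $x=x^\circ+A^+\{e(\mu)-e(\mu^\circ)\}$ solves $Ax=e(\mu)$. Since $e$ is continuous, $x$ is positive for $\mu$ near $\mu^\circ$, and (c) holds. For independent receipts, drawing the members' strata independently supplies such an $x^\circ$. \qed

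\subsection{Proof of Proposition~\ref{prop:explicit}}

Take a full-data law whose array lies in $\mathcal G(\Lambda)$. Consider arm $1$ and member $i$, and omit these indices. For binary $h$,
\[
|\E[\varepsilon S_j(1)]|\le p\max(\gamma,1-\gamma)\,P_1\{S_j\ne h(Y_i)\mid S_i=1\}+p\Big|\int h(g-\gamma)\,dF\Big| .
\]
Since $g$ has mean $\gamma$, the last absolute value is at most $\int(g-\gamma)_+dF$. This is zero when $\Lambda=1$. Otherwise, convexity gives $(g-\gamma)_+\le(u-\gamma)(g-\ell)/(u-\ell)$. With
\begin{equation}\label{eq:tau}
\tau:=\frac{\gamma-\ell}{u-\ell}=\frac{1+(\Lambda-1)\gamma}{\Lambda+1},
\end{equation}
the integral is at most $(u-\gamma)\tau=\gamma(1-\gamma)(\Lambda-1)/(\Lambda+1)$. Minimize over $h$, repeat the argument for arm $0$ and member $j$, and apply Lemma~\ref{lem:id}. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Sufficiency.}
Assume (b) and take $g\in\mathcal G(\Lambda)$. In arm $z$, label each member with $S_j=z$ a complier with probability $g_{zj}(Y_j)$, independently across members. In both arms the resulting strata are independent, with probabilities $(q_{0j},q_{1j}-q_{0j},1-q_{1j})$. The two kernels are matched in the sense of the proof of Proposition~\ref{prop:dual}, so $g\in\mathcal C(P)$.

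\paragraph{Necessity.}
Assume (a). Let $g$ be any symmetric array with values in $[0,1]$ and means $\gamma_{zj}$. For $\delta\in(0,1)$, the array $(1-\delta)g+\delta\gamma$ lies in some $\mathcal G(\Lambda)$. Since $\mathcal C(P)$ is closed, it contains $g$.

Put $\alpha_j=1-\gamma_{1j}$. Let $h_j$ be indicator functions that agree within types and have $\int h_j\,dF_{1j}=\alpha_j$. Some full-data law has $g_{1j}=1-h_j$ for all $j$, and under it $S_j(0)=S_j(1)h_j(Y_j(1))$ almost surely. For nonempty $J\subseteq\{1,\dots,m\}$, write $S_J=z$ for the event that $S_j=z$ for all $j\in J$, and let $M_J=P_1(S_J=1,\,Y_J\in\cdot)$. Then
\begin{equation}\label{eq:mom}
\int\prod_{j\in J}h_j(y_j)\,dM_J(y)=P_0(S_J=1).
\end{equation}

We extend \eqref{eq:mom} to functions with values in $[0,1]$ and the same means. The measure $M_J$ has a Lebesgue density and is concentrated where the densities of all the $F_{1j}$ are positive. It therefore has a density in $L^1(\bigotimes_{j\in J}F_{1j})$. Given $0\le h_j\le1$, partition the line into $N$ intervals of equal $F_{1j}$-mass. In each interval $I$, choose a subinterval of mass $\int_Ih_j\,dF_{1j}$, making the same choice within types. The indicator of their union has mean $\alpha_j$ and converges weak$^*$ to $h_j$ in $L^\infty(F_{1j})$ as $N\to\infty$. Finite sums of product functions are dense in $L^1(\bigotimes F_{1j})$, so \eqref{eq:mom} passes to the limit.

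Now define the signed measure
\[
R_J=M_J-\frac{P_0(S_J=1)}{\prod_{j\in J}\alpha_j}\bigotimes_{j\in J}F_{1j}.
\]
The polynomial $h\mapsto\int\prod_{j\in J}h_j\,dR_J$ vanishes on the functions just considered, and it is homogeneous in the function attached to each type. By rescaling, it vanishes on a sup-norm neighborhood of the constants $(\alpha_j)$. It therefore vanishes for all bounded functions that agree within types. The measure $R_J$ is invariant under permutations of $J$ within types, so polarization gives $R_J=0$.

Taking total masses, and repeating the argument in arm $0$, we obtain for every $J$
\[
P_0(S_J=1)=P_1(S_J=1)\prod_{j\in J}(1-\gamma_{1j}),\qquad
P_1(S_J=0)=P_0(S_J=0)\prod_{j\in J}(1-\gamma_{0j}).
\]
Let $v_z(J)=\E_z\prod_{j\in J}(S_j-q_{zj})$. Expand the product and use the first identity, together with $q_{0j}=(1-\gamma_{1j})q_{1j}$. This gives $v_0(J)=v_1(J)\prod_{j\in J}(1-\gamma_{1j})$. The second identity similarly gives $v_1(J)=v_0(J)\prod_{j\in J}(1-\gamma_{0j})$. Both products lie in $(0,1)$, so $v_0(J)=v_1(J)=0$ for every nonempty $J$. Receipts are therefore independent in each arm.

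Finally, $R_J=0$ now reads $M_J=\bigotimes_{j\in J}(q_{1j}F_{1j})$. Hence the events $\{S_j=1,Y_j\in B_j\}$ are independent for all Borel sets $B_j$. For each $j$, they form a $\pi$-system generating the $\sigma$-field of $(S_j,Y_jS_j)$. This proves (b) for $z=1$, and the same argument applies to $z=0$. \qed

\subsection{Proof of Lemma~\ref{lem:price}}

Represent a cluster in arm $z$ by $\omega_z=(K_z,T_z(0),\dots,T_z(m))$, where $K_z$ is its number of recipients. The law of $\omega_z$ has compact support. Each $T_z$ is nondecreasing, with values in $[0,1]$ and increments at most $1/m$. Define the continuous reward
\[
\mathsf r(\omega_0,\omega_1)=\begin{cases}T_0(K_1-K_0)+T_1(K_1-K_0),&K_0\le K_1,\\ -3,&K_0>K_1.\end{cases}
\]

\subsubsection{Reduction to counts}
We claim that $H(f)$ is the maximum of $\E[\mathsf r]$ over couplings with $K_0\le K_1$. A full-data law has $K_1-K_0$ compliers, so $H(f)$ is at most this maximum.

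Conversely, take such a coupling and extend it to the two clusters. In arm $z$, designate as compliers the $K_1-K_0$ members with $S_j=z$ and the largest values of $f_z(Y_j)$. List each cluster with its $K_0$ always-takers first, its compliers next and its never-takers last. Apply one uniformly random permutation to both lists. By exchangeability, the result has marginals $P_0$ and $P_1$. It is a full-data law with $\langle f,g\rangle=\E[\mathsf r]$.

When $K_0\le K_1$, we have $\phi_0^{f,\lambda}+\phi_1^{f,\lambda}\ge\mathsf r$ for every $\lambda$. Every $\lambda$ therefore gives an upper bound on $H(f)$. It remains to attain equality in $\mathcal L$.

\subsubsection{The penalty enforces monotonicity}
Let $\Pi$ maximize $\E[\mathsf r]$ over all couplings. Suppose it charges a cell $(K_0,K_1)=(a_*,b_0)$ with $a_*>b_0$. Assumption~\ref{A:mono} gives $\Pi(K_0\le b)\ge\Pi(K_1\le b)$ for all $b$. Hence, for $b_0\le b<a_*$,
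\[
\Pi(K_0\le b<K_1)\ge\Pi(K_1\le b<K_0)>0 .
\]
While $b_{i-1}<a_*$, choose a charged cell $(a_i,b_i)$ with $a_i\le b_{i-1}<b_i$, taking $b_i$ as large as possible. The process stops at some $b_N\ge a_*$. Put $a_{N+1}=a_*$. For $1\le i\le N$ we have $a_{i+1}>b_{i-1}\ge a_i$. This follows from the maximality of $b_i$ when $i<N$, and from the stopping rule when $i=N$.

Remove a small mass $\delta$ from each of these $N+1$ cells. For $i=0,\dots,N$, pair the removed arm-$1$ clusters of count $b_i$ with the removed arm-$0$ clusters of count $a_{i+1}$. The marginals are unchanged, and every new pair has $a_{i+1}\le b_i$.

In cell $i\ge1$, the arm-$1$ clusters lose at most $(a_{i+1}-a_i)/m$ of reward, and the arm-$0$ clusters lose at most $(b_i-b_{i-1})/m$. These losses telescope to at most $2\delta$. The clusters from the violating cell gain at least $3\delta$. This contradicts optimality, so $\Pi(K_0\le K_1)=1$. The unconstrained maximum of $\E[\mathsf r]$ thus equals $H(f)$.

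\subsubsection{Construction of the dual function}
For a continuous reward on a product of compact metric spaces, Kantorovich duality holds with attainment \citep[Theorem~5.10]{Vil09}. There are therefore continuous functions $w_0,w_1$ on the two supports with $w_0+w_1\ge\mathsf r$ and $\E_0[w_0]+\E_1[w_1]=H(f)$. We may replace $w_0$ by $\max_{\omega_1}(\mathsf r-w_1)$. Since $-3\le\mathsf r\le2$, after shifting by a constant we have $\min w_0=0$ and $w_0\le5$, and hence $w_1\ge-3$. Define
\[
\lambda(a,b)=\min\Big[5,\ \inf_{\omega_0:\,K_0\le a}\{w_0(\omega_0)-T_0(b-K_0)\}\Big].
\]
Then $\lambda\in\mathcal L$ and $\phi_0^{f,\lambda}\le w_0$. If $K_0\le a\le K_1$, then
\[
T_1(K_1-a)-w_1(\omega_1)\le T_1(K_1-K_0)-w_1(\omega_1)\le w_0(\omega_0)-T_0(K_1-K_0).
\]
The left side is also always at most $4$. It is therefore at most $\lambda(a,K_1)$ for every $a\le K_1$, which gives $\phi_1^{f,\lambda}\le w_1$. This $\lambda$ attains $H(f)$. \qed

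\subsection{Proof of Theorem~\ref{thm:rate}}

\subsubsection{Dual form of the distance}
Let $\nu$ be a signed measure of total mass zero. By the Jordan decomposition of $h$, $|\int h\,d\nu|$ is at most the total variation of $h$ times $\sup_y|\nu((-\infty,y])|$. Indicators of half-lines show that the supremum of $\int h\,d\nu$ over $\mathcal F$ equals this Kolmogorov norm. The minimax theorem now gives
\[
\Delta(\Lambda)=\sup_{f\in\mathcal F^2}\{\Hl_\Lambda(f)-H(f)\}.
\]
By Lemma~\ref{lem:price},
\begin{equation}\label{eq:split}
\sup_\Lambda|\hat\Delta(\Lambda)-\Delta(\Lambda)|\le\sup_{\Lambda,f}|\widehat\Hl_\Lambda(f)-\Hl_\Lambda(f)|+G_0+G_1,
\end{equation}
where $G_z=\sup_{f,\lambda}|(\E_{n,z}-\E_z)[\phi_z^{f,\lambda}]|$. Right continuity allows the supremum in $G_z$ to be taken over a countable family.

\subsubsection{The individual-level endpoints}
For one arm and $h\in\mathcal F$, let $v(F,\gamma)$ be the minimum of $\int hg\,dF$ subject to $\ell\le g\le u$ and $\int g\,dF=\gamma$. It lies in $[0,1]$, and
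\begin{align*}
v(F,\gamma)&=\max_{q\in[0,1]}\Big\{\gamma q+\int[\ell(h-q)_+-u(q-h)_+]\,dF\Big\}\\
&=\int_0^1\max\big[\ell F\{h>t\},\ \gamma-uF\{h\le t\}\big]\,dt .
\end{align*}
Indeed, both expressions are lower bounds for every feasible $g$. Both are attained by setting $g=u$ on the fraction $\tau$ with the lowest values of $h$ and $g=\ell$ elsewhere, interpolating at an atom. Here $\tau$ is given by \eqref{eq:tau}. The first expression is the quantile formula of \citet{PLY26}.

The integrand in the first expression has total variation at most one. Hence $v$ is $1$-Lipschitz in $F$ for the Kolmogorov norm. In the second expression, the first branch is active when $F\{h>t\}\le1-\tau$, and the other when $F\{h\le t\}\le\tau$. Differentiation gives
\[
(1-\tau)\frac{\partial\ell}{\partial\gamma}=\frac{\Lambda}{(\Lambda+1)\{\Lambda-(\Lambda-1)\gamma\}}\le1,\qquad
\tau\frac{\partial u}{\partial\gamma}=\frac{\Lambda}{(\Lambda+1)\{1+(\Lambda-1)\gamma\}}\le1 .
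\]
The active branch thus has derivative in $[0,1]$, and $v$ is $1$-Lipschitz in $\gamma$ for every $\Lambda$.

Put $D_z=\sup_y|\hat p_z\hat F_z(y)-p_zF_z(y)|$. Since $p_z\gamma_z=p_0+p_1-1$, we have
\[
|\hat p_z-p_z|\le D_z,\qquad \hat p_z\|\hat F_z-F_z\|_\infty\le2D_z,\qquad \hat p_z|\hat\gamma_z-\gamma_z|\le D_0+D_1+D_z .
\]
The first term on the right of \eqref{eq:split} is therefore at most $6(D_0+D_1)$. The function $\hat p_z\hat F_z$ is the conditional mean of the empirical subdistribution function obtained by picking one random member from each cluster. Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E[D_z]\le c\,n^{-1/2}$.

\subsubsection{Entropy of the dual class}
Fix the sample in arm $z$ and put $M=m\wedge n$. Let $\mathbf N(\epsilon)$ be the covering number of $\{\phi_z^{f,\lambda}\}$ in the empirical $L^2$ norm.

Replacing $f$ by $f'$ changes $\phi_z$ by at most $m^{-1}\sum_j|f_z-f_z'|(Y_j)$. The empirical $L^2$ norm of this quantity is at most the $L^2$ distance between $f_z$ and $f_z'$ under the pooled empirical law of the outcomes. Monotone functions into $[0,1]$ have $L^2$ entropy at most $c/\epsilon$ under every probability law \citep[Theorem~2.7.5]{VW96}. By the Jordan decomposition, the same holds for $\mathcal F$.

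To cover $\mathcal L$, let $\mathcal A$ consist of the observed counts and the integers $\lceil im/n\rceil$, $i=0,\dots,n$. Then $|\mathcal A|\le2M+1$. At the sample points, $\phi_0$ uses $\lambda(a,b)$ only for $a\in\mathcal A$. In $\phi_1$, round a maximizing $a$ up to the next element of $\mathcal A$. The result is still at most $K$, the value of $\lambda(a,K)$ does not increase, and $T_1$ falls by at most $1/n$. Restricting $a$ to $\mathcal A$ therefore changes $\phi_1$ by at most $1/n$.

For $1/M\le\epsilon\le1$, choose at most $2/\epsilon$ values of $b$ that come within $\epsilon m$ of every count. For each chosen $b$, the map $a\mapsto\lfloor\lambda(a,b)/\epsilon\rfloor$ is monotone on $\mathcal A$ and takes values among at most $8/\epsilon$ integers. There are at most $(2M+2)^{8/\epsilon}$ such maps. Two elements of $\mathcal L$ with the same maps differ by at most $3\epsilon$ on $\mathcal A\times\{0,\dots,m\}$. Combining these bounds gives
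\[
\log\mathbf N(5\epsilon)\le c\,\epsilon^{-2}\log M,\qquad 1/M\le\epsilon\le1 .
\]
Rounding every entry of $\lambda$ also gives $\log\mathbf N(5\epsilon)\le c\,m^2\log(8/\epsilon)+c/\epsilon$ for all $0<\epsilon\le1$.

The class is bounded in absolute value by $6$. Symmetrization and the truncated entropy integral \citep[Theorem~5.22]{Wai19} give, for any $\delta\in[0,1]$,
\[
\E[G_z]\le c\Big\{\delta+n^{-1/2}+n^{-1/2}\int_\delta^{2}\sup\sqrt{\log\mathbf N(5\epsilon)}\,d\epsilon\Big\},
\]
where the supremum is over samples. If $m>n$, take $\delta=1/n$. If $m\le n$, take $\delta=0$ and use the second entropy bound below $1/m$, where it contributes at most $c\sqrt{\log m}$ to the integral. In both cases $\E[G_z]\le c\,n^{-1/2}\log^{3/2}M$.

\subsubsection{Parts (i) and (ii)}
Changing one cluster changes $\sum_z(6D_z+G_z)$ by at most $c/n$. McDiarmid's inequality and \eqref{eq:split} prove (i).

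On the event in (i), every compatible level has $\hat\Delta(\Lambda)\le r_n$, so $\hat\Lambda\le\Lambda_*$. If $1\le\Lambda'<\Lambda_*$, then $\Delta(\Lambda)\ge\Delta(\Lambda')>0$ for all $\Lambda\le\Lambda'$. With $\alpha=1/n$, we eventually have $2r_n<\Delta(\Lambda')$, and then $\hat\Lambda\ge\Lambda'$ on the same event. This proves (ii).

\subsubsection{Part (iii)}
Use the receipt laws of Example~\ref{ex:forced}, with constant outcomes in arm $0$. In arm $1$, give all members of a cluster one common Bernoulli outcome. Its mean is $1/2+\theta$ when the count is $k$ and $1/2$ when the count is $m$. At $\theta=0$, PI is compatible with the data. At $\theta=6\delta$, point identification of the complier law gives
\[
\Delta(1)=\frac{k}{2m}\cdot\frac{m}{k+m}\,\theta\ge\frac{\theta}{6}=\delta .
\]
The Kullback--Leibler divergence of the second sampling law from the first is at most $2n\theta^2$. By Pinsker's inequality, their total variation distance is at most $\theta\sqrt n$.

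\subsubsection{Part (iv)}
Generate $P^\circ$ by drawing the members' strata independently and uniformly from always-taker, complier and never-taker, and setting $Y_j(0)=Y_j(1)=C_j$. Members are independent in each arm, so PI is compatible with $P^\circ$ by the sufficiency part of Theorem~\ref{thm:rigid}.

Let $N=\lfloor(9/8)^{m/3}\rfloor$. Draw $N$ independent clusters from this mechanism, and let $P$ be generated by sampling uniformly from them. For distinct indices $l$ and $l'$, the probability that $S^l(0)\le S^{l'}(1)$ is $(8/9)^m$. With probability at least $1-N^2(8/9)^m\ge1-1/N$, no such inequality holds. In that case the generating law is the only full-data law for $P$. By Hoeffding's inequality, all stratum probabilities under $P$ are at least $1/4$, except with probability at most $3me^{-N/72}$. Thus $P$ has the stated properties with probability $1-o(1)$.

The $2n$ sampled indices are distinct except with probability at most $2n^2/N$. Given distinct indices, and averaging over the $N$ clusters, the data have exactly their law under $P^\circ$. The average power is therefore at most $\alpha+2n^2/N$. This is $\alpha+o(1)$, because $1.01^2<(9/8)^{1/3}$. Hence some $P$ with the stated properties has power at most $\alpha+o(1)$. \qed

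\end{document}
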